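# Coupling and Entropy Decay Out of Equilibrium: Particle Systems with Positive Rates on Graphs of Subexponential Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Markov chains that make local updates to spin configurations on a graph of subexponential growth, with every single-spin change occurring at a rate bounded away from zero. We prove that if a local coupling of such a chain eventually contracts the Hamming distance, then the stationary measure satisfies a log-Sobolev inequality and relative entropy decays exponentially, with constants independent of the volume. The chain need not be reversible, the stationary measure need not be a Gibbs distribution or be known, and nothing is assumed about pinnings. For single-site updates we also obtain a bounded cutoff window from every initial state. For attractive, translation-invariant, finite-range spin-flip systems with positive rates on $\mathbb Z^d$, it follows that exponential ergodicity, logarithmic mixing time on tori and a uniform log-Sobolev inequality on tori are equivalent. The growth assumption cannot be dropped: we construct contractive chains of bounded degree whose modified log-Sobolev constant is polynomially small. The main step is a dimension-free Harnack inequality, proved by coupling the chain conditioned on its future with a copy that ignores the conditioning near their disagreements.

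## 1 Introduction

A contractive coupling is often the easiest way to prove that a Markov chain mixes quickly. Blanca, Caputo, Chen, Parisi, Štefankovič and Vigoda [BCC+22] showed that for spin systems it proves much more; see also Liu [Liu21]. Suppose that a Gibbs distribution on a bounded-degree graph has marginals bounded below, and that some local chain contracts under every pinning. Then its entropy factorizes, and the Glauber dynamics has an optimal modified log-Sobolev constant.

That argument starts from the stationary measure. It conditions on the spins in an arbitrary set and needs a contractive chain for each conditional measure. The classical routes to log-Sobolev inequalities [SZ92, MO94, Mar19] also work with conditional measures.

Most interacting particle systems, however, are specified by their dynamics. Examples include voter models, epidemics and driven lattice gases. Detailed balance fails for them, and the stationary measure, or *steady state*, usually has no formula and no spatial Markov property. Freezing a spin in the dynamics does not produce the conditioned steady state. Couplings remain available [Lig85], but the known ways of passing from couplings to entropy do not.

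We ask two questions. Does contraction imply entropy decay when the dynamics is all that is known? If so, does the geometry of the graph matter? For positive rates and local couplings, the answer to both is yes. The implication holds on every graph of subexponential growth, and it fails on some graphs of bounded degree.

We work in continuous time, with each of the $n$ vertices updated at rate one. A constant of order $1$ below therefore corresponds to order $1/n$ for one update per step. Write $P_t=e^{tL}$ for the semigroup, $\pi$ for the steady state, and $\mathcal D(g)=-\pi[gLg]$ for the Dirichlet form. The *log-Sobolev inequality* (LSI) and the *modified log-Sobolev inequality* (MLSI) with constant $c$ are, respectively,
$$
c\,\mathrm{Ent}_\pi f\le \mathcal D(\sqrt f)\quad(f\ge0),\qquad\qquad H(\nu P_t\,|\,\pi)\le e^{-ct}H(\nu\,|\,\pi)\quad(\text{all }\nu,\ t\ge 0).
$$

### 1.1 Applications

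A single-site dynamics on $[q]^{\mathbb Z^d}$ is *attractive* if the law of the new spin is stochastically increasing in the current configuration. It is *exponentially ergodic* if the expected spins at the origin, started from the maximal and minimal configurations, approach each other exponentially fast. The other terms are defined in Section 1.2.

**Theorem 1.1.** *Consider an attractive, translation-invariant, finite-range, single-site dynamics with positive rates on $\mathbb Z^d$, together with its versions on the tori $(\mathbb Z/N\mathbb Z)^d$. The following are equivalent, where the constants are uniform over all large $N$.*

- (a) *The system on $\mathbb Z^d$ is exponentially ergodic.*
- (b) *The monotone coupling on the torus is $T_0$-contractive for some $T_0$.*
- (c) *The LSI holds on the torus.*
- (d) *The MLSI holds on the torus.*
- (e) *The mixing time on the torus is $O(\log N)$.*

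The next result needs no translation invariance. For a single-site chain, let $R(v,z)$ be the largest total variation distance between the laws of the new spin at $z$, over pairs of configurations that differ only at $v$.

**Theorem 1.2.** *On graphs whose growth is bounded by a fixed subexponential function, the following chains satisfy the LSI and the MLSI with constants independent of $n$.*

1. *Every $b$-positive single-site local chain for which all row sums of $R$, or all column sums of $R$, are at most $1-\epsilon$. This includes the noisy voter model at every noise level.*
2. *The contact process with any fixed infection rate and spontaneous infections at any fixed rate $h>0$.*
3. *Every exclusion process with jump rates in $[0,1]$ on oriented edges, in which particles are also created and removed at site-dependent rates in $[h,1]$, for fixed $h>0$.*

In items 2 and 3 the interaction may be arbitrarily strong compared with the noise.

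### 1.2 Local chains and local couplings

Let $G=(V,E)$ have $n$ vertices, and let $B(v,r)$ be the ball of radius $r$ about $v$. We assume that
$$
|B(v,r)|\le\varphi(r)\quad\text{for all }v,r,\qquad\text{where $\varphi$ is nondecreasing and }\ \lim_{r\to\infty}\tfrac1r\log\varphi(r)=0. \tag{1.1}
$$
Let $\Omega=[q]^V$, with Hamming distance $d_H$. Write $x^{v,a}$ for the configuration $x$ with its spin at $v$ set to $a$.

**Definition 1.3 (Local chain).** A *local chain* has generator $L=\sum_v(K_v-I)$, where each Markov kernel $K_v$ reads and changes only the spins in $B(v,1)$. It is *$b$-positive*, for $b>0$, if $K_v(x,x^{v,a})\ge b$ for all $x,v,a$. It is *single-site* if $K_v$ changes only the spin at $v$.

Positivity is the dynamical counterpart of the marginal bound in [BCC+22]. It makes $\pi$ unique and fully supported.

**Definition 1.4 (Local coupling).** A *local coupling* is a local chain $\tilde L=\sum_v(\tilde K_v-I)$ on $\Omega\times\Omega$ with two properties:

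- $\tilde L$ acts as $L$ on functions of either coordinate alone;
- if the two configurations agree on $B(v,1)$, they still agree there after a step of $\tilde K_v$.

It is *$T_0$-contractive* if $\mathbb E_{x,y}\,d_H(X_{T_0},Y_{T_0})\le\frac12 d_H(x,y)$ for all $x,y$.

Any finite range and any bounded rates can be put in this form by replacing $G$ with a power of $G$ and slowing down time. Contraction is required only at time $T_0$. In particular, it holds if one discrete step of a local coupling contracts a metric equivalent to $d_H$ by a factor $1-\epsilon/n$.

### 1.3 Consequences of contraction

**Theorem 1.5.** *Let $G$ satisfy (1.1), and let $L$ be a $b$-positive local chain with a $T_0$-contractive local coupling. There are $c,C>0$, depending only on $q,b,\varphi,T_0$, such that the following hold.*

1. *The chain satisfies the LSI and the MLSI with constant $c$.*
2. *The discrete-time chain $K=\frac1n\sum_vK_v$ satisfies $H(\nu K\,|\,\pi)\le(1-c/n)H(\nu\,|\,\pi)$ for all $\nu$.*
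3. *The steady state satisfies approximate tensorization, $\mathrm{Ent}_\pi f\le C\sum_v\pi[\mathrm{Ent}_vf]$, where $\mathrm{Ent}_v$ is the entropy under $\pi$ given all spins outside $v$.*
4. *For $t\ge1$ and $x,y,\sigma\in\Omega$,*
$$
P_t(x,\sigma)\le P_t(y,\sigma)\exp\big(Ce^{-ct}d_H(x,y)\big).
$$

Item 4 is a Harnack inequality. It says that an initial spin is forgotten even conditionally on the whole configuration at time $t$, however unlikely that configuration is.

Let $t_x(\epsilon)$ be the first time at which $\|P_t(x,\cdot)-\pi\|_{\rm TV}\le\epsilon$.

**Theorem 1.6.** *Under the assumptions of Theorem 1.5, suppose also that the chain is single-site. Then for all $x\in\Omega$ and $\epsilon\in(0,\frac12)$,*
$$
t_x(\epsilon)-t_x(1-\epsilon)\le C\log(1/\epsilon).
$$

Thus cutoff occurs, with a bounded window, along any sequence of initial states whose mixing times diverge.

### 1.4 The role of the graph

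No growth condition appears in [BCC+22]. Out of equilibrium, one is needed.

**Theorem 1.7.** *There are arbitrarily large graphs of bounded degree carrying a $\frac14$-positive single-site local chain with $q=2$ and the following properties. A local coupling satisfies $\mathbb E_{x,y}d_H(X_t,Y_t)\le e^{-t/2}d_H(x,y)$ for all $t$. The LSI and MLSI constants are at most $5n^{-1/14}$.*

**Remark 1.8 (The Peres–Tetali conjecture).** Peres and Tetali conjectured that positive Ollivier curvature implies an MLSI of comparable rate; see [ELL17]. Münch [Mün23] disproved the general statement. Caputo, Münch and Salez [CMS25] proved it under an additional sectional curvature condition on the time-reversed chain; see also [CS24]. For a steady state, the time reversal is as inaccessible as $\pi$ itself. For single-site chains and the Hamming metric, an optimal infinitesimal coupling can be built site by site, so it is local after halving the rates. Theorem 1.5 therefore gives a version of the conjecture for such chains with positive rates, with no reversibility and with constants depending on $q,b,\varphi$ and the curvature bound. Theorem 1.7 shows that $\varphi$ cannot be replaced by the maximum degree.

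**Remark 1.9 (Scope).** Theorem 1.5 does not contain the results of [BCC+22], which allow hard constraints and nonlocal couplings and give factorization over arbitrary blocks. We also do not prove that exponential ergodicity alone implies the LSI for non-attractive systems.

*Related work.* Yin and Khemani [YK26] and Blanca, Gheissari, Park and Zhang [BGPZ26] obtain fast mixing without control of all pinnings. Blanca and Rafid [BR26] prove entropy decay for the non-reversible systematic scan. These works concern Gibbs distributions. Marcovici and Taati [MT26] use entropy to prove exponential ergodicity for positive-rate systems whose stationary measure is a product measure. Monmarché and Wang [MW25] prove log-Sobolev inequalities for steady states of diffusions. Cutoff is known for lattice Ising dynamics under strong spatial mixing [LS13] and for the noisy voter model [CPS16], among other models. We know of no earlier volume-independent LSI for a general class of particle systems with unknown steady state.

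Several of our tools come from earlier work. Viewing a conditioned chain as an optimally controlled one is classical, and [ELL17] combines this view with curvature. Bounding the gradient of a value function by coupling a controlled process with a suboptimal copy is used for diffusions in [Con23, MW25]. The use of log-Lipschitz regularity as a substitute for the chain rule appears in [Sal24, SY25]. The last step of Theorem 1.6 is the varentropy argument of [Sal24, PS25]. The self-improvement of convergence rates for attractive systems goes back to Holley [Hol85].

The new difficulty is that conditioning on the future can keep a disagreement alive. We show that doing so costs entropy, and that the cost can be sustained only if the expected number of disagreements grows exponentially. Assumption (1.1) excludes this.

Section 2 contains preliminaries. Section 3 shows that $\log P_tf$ has a bounded Lipschitz constant, and Section 4 shows that this constant tends to zero. Section 5 proves Theorem 1.5, and Section 6 proves Theorem 1.6. The applications are in Section 7 and the counterexample is in Section 8.

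## 2 Preliminaries

In Sections 2–6 we assume the hypotheses of Theorem 1.5. Constants $c,C$ depend only on $q,b,\varphi,T_0$ and may change from line to line. We put $k=\varphi(1)$ and $L_v=K_v-I$. For $x'\neq x$, $L(x,x')$ denotes the jump rate.

### 2.1 Finite speed of propagation

We realize a local chain or a local coupling with independent Poisson clocks at the vertices. Each ring carries an independent mark that determines the update.

An *$r$-path of length $j$* is a sequence of $j$ rings at increasing times in $[0,t]$, with successive sites within distance $r$. A *path* is a $2$-path. For clocks of rate $\rho$, a union bound gives
$$
\mathbb P(\text{some $r$-path of length $j$ has a given first site})\le\frac{(\varphi(r)\rho t)^j}{j!}. \tag{2.1}
$$
The same bound holds for a given last site. It is at most $2^{-j}$ when $j\ge2e\varphi(r)\rho t$.

For $A\subset V$, let $I_t(A)$ consist of $A$ and all $z$ such that some path starts within distance one of $A$ and ends in $B(z,1)$. Two copies of a local chain that use the same rings and marks, and initially agree off $A$, agree off $I_t(A)$ at time $t$. Similarly, under a local coupling the disagreement set $D_t$ lies in $I_t(D_0)$. A path that puts $z$ in $I_t(A)$ has length at least $d(z,A)/2$. Hence
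$$
\mathbb P(z\in I_{T_0}(A))\le Ce^{-d(z,A)}. \tag{2.2}
$$

### 2.2 Entropy and gradients

For a product reference measure, relative entropy is superadditive over disjoint sets of coordinates. More generally, if each coordinate lies in at most $k$ sets of a family, the relative entropies of the corresponding marginals sum to at most $k$ times the total. This is Shearer's inequality. We also use the standard bounds
$$
\mathbb E_Q F\le H(Q\,|\,P)+\log\mathbb E_Pe^F,\qquad \mathrm{Var}\sqrt f\le \mathrm{Ent}f,\qquad \big(\sqrt{Q(A)}-\sqrt{P(A)}\big)^2\le H(Q\,|\,P). \tag{2.3}
$$

Let $\psi(\lambda)=\lambda\log\lambda-\lambda+1$ and $\Phi(\alpha,\beta)=(\sqrt\alpha-\sqrt\beta)^2$. For a probability measure $\mu$ and $f>0$, define
$$
\mathcal G_\mu(f)=\sum_{x,v,a}\mu(x)\,\Phi\big(f(x),f(x^{v,a})\big),\qquad
\mathcal I_\mu(f)=\sum_{x\ne x'}\mu(x)L(x,x')f(x)\,\psi\Big(\frac{f(x')}{f(x)}\Big).
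$$
Differentiating $\mu P_{t-s}[P_sf\log P_sf]$ in $s$ gives
$$
\mathrm{Ent}_{\mu P_t}f-\mathrm{Ent}_\mu(P_tf)=\int_0^t\mathcal I_{\mu P_{t-s}}(P_sf)\,ds. \tag{2.4}
$$
Stationarity gives $\mathcal D(g)=\frac12\sum_{x\neq x'}\pi(x)L(x,x')(g(x')-g(x))^2$, with no need for reversibility. Thus
$$
\mathcal D(\sqrt f)\ge\tfrac b2\,\mathcal G_\pi(f). \tag{2.5}
$$

Write $\mathrm{Lip}$ for the Lipschitz constant with respect to $d_H$, and set
$$
\ell(t)=\sup_{f>0}\mathrm{Lip}(\log P_tf).
$$
By the semigroup property, $\ell$ is nonincreasing.

## 3 Positive rates imply a Harnack inequality

This section does not use the coupling.

**Theorem 3.1.** *Let $0<t\le1$. If $x=y$ off a vertex $v$ and $\sigma=\sigma'$ off $v$, then*
$$
P_t(y,\sigma')\ge(t/2)^C\,P_t(x,\sigma).
$$

Call a measure *admissible* if it has the form $\nu P_1$. The steady state is admissible, and $\mu P_t$ is admissible whenever $\mu$ is. Theorem 3.1 provides a constant $M$ such that
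$$
\ell(t)\le M\log(e/t)\quad(t\le1),\qquad \ell(t)\le M\quad(t\ge1),\qquad \mathrm{Lip}(\log\mu)\le M\quad(\mu\text{ admissible}). \tag{3.1}
$$

*Proof of Theorem 3.1.* By positivity, the chain can be realized with two kinds of clocks. A *reset clock* at $z$ rings at rate $qb\le1$ and gives $z$ a uniform spin. A *move clock* at $w$ rings at rate one and applies a kernel on $B(w,1)$. This kernel is obtained from $K_w$ by transferring mass $b$ from each nontrivial single-spin change at $w$ to the diagonal.

Start the chain at $x$, and let $Q$ be the law of the clocks and marks on $[0,t]$ given $X_t=\sigma$. For $r\ge0$, let $\xi_r$ consist of the move clocks in $B(v,r-1)$ and the reset clocks in $B(v,r)$, where $B(v,-1)=\emptyset$. Call all other clocks *outer*. Let $H_r$ be the relative entropy of the $Q$-law of $\xi_r$ with respect to its original law. We first bound $H_2$.

For $z\in B(v,r)$, the rings of the outer move clocks in $B(z,1)$ cut $[0,t]$ into intervals, which we call the *gaps* of $z$. Put
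$$
\Xi^z=\sum_{\text{gaps }J\text{ of }z}\log\frac{e^2}{b|J|},\qquad \Xi_r=\sum_{z\in B(v,r)}\Xi^z .
$$

Fix a realization with trajectory $X$, and replace $\xi_r$ by a fresh copy. Consider the following event for the fresh copy. Its move clocks do not ring, and in every gap $(s,s')$ of every $z\in B(v,r)$ there is exactly one reset at $z$, with value $X_{s'-}(z)$. This event has probability at least $e^{-\Xi_r}$.

On this event, induction over the outer rings shows that each outer move reads the same spins as before. So the final state is unchanged. It follows that $\mathbb P(X_t=\sigma\mid\text{outer clocks})\ge e^{-\Xi_r}$, $Q$-almost surely. By superadditivity and the chain rule,
$$
H_r\le\mathbb E_Q\log\frac1{\mathbb P(X_t=\sigma\mid\text{outer clocks})}\le\mathbb E_Q\,\Xi_r. \tag{3.2}
$$

Under the original law, the cuts for $z$ form a Poisson process of rate at most $k$. Summing over the number $j$ of cuts and evaluating a Dirichlet integral gives
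$$
\mathbb E\,e^{\Xi^z/2}\le\sum_{j\ge0}k^j\Big(\frac{e\,\Gamma(1/2)}{\sqrt b}\Big)^{j+1}\frac{t^{(j-1)/2}}{\Gamma((j+1)/2)}\le Ct^{-1/2}.
$$
Each $\Xi^z$ depends only on move clocks in $\xi_{r+2}\setminus\xi_r$, and each of these clocks is used by at most $k$ sites $z$. Apply the first bound in (2.3) to each $\Xi^z/2$, and then use Shearer's inequality and superadditivity. This gives
$$
\mathbb E_Q\,\Xi_r\le2k(H_{r+2}-H_r)+C\varphi(r)\log(2/t). \tag{3.3}
$$

With $\theta=2k/(2k+1)$, (3.2) and (3.3) yield $H_r\le\theta H_{r+2}+C\varphi(r)\log(2/t)$. Since $H_r\le-\log P_t(x,\sigma)<\infty$ for all $r$, we may iterate. By (1.1),
$$
H_2\le C\log(2/t)\sum_{j\ge0}\theta^j\varphi(2j+2)\le C\log(2/t).
$$
Now (3.3) gives $\mathbb E_Q\Xi_0\le C\log(2/t)$.

Finally, repeat the replacement with $r=0$, but let the last reset have value $\sigma'_v$. The first reset erases the initial spin at $v$ before it is read. Hence the chain started at $y$ ends at $\sigma'$. By Jensen's inequality,
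$$
P_t(y,\sigma')\ge\mathbb E_x\big[e^{-\Xi_0}\mathbf 1_{X_t=\sigma}\big]\ge P_t(x,\sigma)\,e^{-\mathbb E_Q\Xi_0}.\qquad\square
$$

We record two consequences for admissible $\mu$. Let $\Omega_v(x)$ be the set of configurations that agree with $x$ off $B(v,2)$. Join any two of them by single-spin changes, and use Cauchy–Schwarz and (3.1). This gives
$$
\sum_{v,x}\mu(x)\sum_{x',x''\in\Omega_v(x)}\Phi\big(f(x'),f(x'')\big)\le C\,\mathcal G_\mu(f). \tag{3.4}
$$
Since $\psi(\lambda)\le C(1+|\log\lambda|)(\sqrt\lambda-1)^2$, it follows that
$$
\mathcal I_\mu(f)\le C\big(1+\mathrm{Lip}(\log f)\big)\,\mathcal G_\mu(f). \tag{3.5}
$$

## 4 Contraction implies forgetting under conditioning

**Theorem 4.1.** *For every $\eta>0$ there is $\tau_0$, depending only on $\eta,q,b,\varphi,T_0$, such that $\ell(\tau_0)\le\eta$.*

The proof uses the Lyapunov function
$$
W(x,y)=\int_0^{T_0}\mathbb E_{x,y}\,d_H(X_t,Y_t)\,dt\ \ge 0.
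$$
Let $D=D(x,y)$ be the disagreement set. Contraction gives
$$
\tilde LW(x,y)=\mathbb E_{x,y}|D_{T_0}|-|D|\le-\tfrac12|D|. \tag{4.1}
$$

**Lemma 4.2.** *There is a constant $C_1$ with the following properties.*

1. *Changing the pair $(x,y)$ inside one ball $B(w,1)$ changes $W$ by at most $C_1$.*
2. *For $d(w,D)>1$, let $\omega_w$ be the largest change of $W$ caused by making the same change to $x$ and $y$ inside $B(w,1)$. Then for $r\ge1$,*
$$
\sum_{w:\,d(w,D)>r}\omega_w\le C_1e^{-r/4}|D|.
$$

*Proof.* Run the original pair and the changed pair with the same rings and marks, and write $I=I_{T_0}$. The two pairs agree off $I(B(w,1))$. This set has bounded expected size by (2.2) and (1.1), which proves item 1.

In item 2 both pairs start with disagreement set $D$, so all their later disagreements lie in $I(D)$. Hence $\omega_w\le T_0\,\mathbb E|I(B(w,1))\cap I(D)|$. If $d(w,D)>r$, then $d(z,w)+d(z,D)>r$ for every $z$. By (2.2),
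$$
\omega_w\le C\sum_z\min\{e^{-d(z,w)},e^{-d(z,D)}\}\le Ce^{-r/4}\sum_ze^{-d(z,w)/4}\,e^{-d(z,D)/4}.
$$
Sum over $w$ and then over $z$, using (1.1). $\square$

*Proof of Theorem 4.1.* Fix $f>0$ and $\tau>1$. For $0\le t\le\tau-1$, set
$$
u_t=\log P_{\tau-t}f,\qquad\lambda=\lambda_t(x,x')=e^{u_t(x')-u_t(x)}.
$$
By (3.1), $\mathrm{Lip}(u_t)\le M$, so $\lambda\le e^{kM}$ for every local move. Multiplying the rates of $L$ by $\lambda$ gives the chain tilted by $f(X_\tau)$.

**A modified coupling.** Fix an integer $r\ge 1$ with $e^{kM}C_1e^{-r/4}\le\frac18$, and let $N=\{w:d(w,D)\le r\}$. We define a time-dependent generator $\hat L_t$ on pairs. Each transition $(x,y)\to(x',y')$ of $\tilde K_w$, of probability $\kappa$, contributes the following jumps.

- If $w\notin N$, jump to $(x',y')$ at rate $\kappa\lambda$.
- If $w\in N$, jump to $(x',y')$ at rate $\kappa\min(\lambda,1)$, to $(x',y)$ at rate $\kappa(\lambda-1)_+$, and to $(x,y')$ at rate $\kappa(1-\lambda)_+$.

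Thus $X$ always moves at the tilted rates. The copy $Y$ imitates $X$ far from the disagreements and uses the original rates near them. Below, $\sum_w\kappa(\cdots)$ includes the sum over the transitions of $\tilde K_w$. Put
$$
s_t(x,y)=\sum_{w\in N}\kappa\,\psi(\lambda)\ge0.
$$
This is the rate at which the tilt spends relative entropy near the disagreements.

Start the process from $x_0,y_0$ that differ only at $v$, and define
$$
\gamma=u_0(x_0)-u_0(y_0),\qquad m(t)=\mathbb E|D_t|,\qquad S(t)=\int_0^t\mathbb E\,s_{t'}(X_{t'},Y_{t'})\,dt'.
$$
We prove three estimates.

**The entropy spent is bounded by the current disagreement.** Since $\tilde L$ has marginals $L$, we have $\partial_tu_t(x)=-\sum_w\kappa(\lambda-1)$. Hence
$$
(\partial_t+\hat L_t)\,u_t(x)=\sum_w\kappa\,\psi(\lambda).
$$
For the second coordinate put $\zeta=u_t(y')-u_t(y)$. We have $\lambda\zeta-e^\zeta+1\le\psi(\lambda)$ and $\zeta-e^\zeta+1\le0$. Therefore
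$$
(\partial_t+\hat L_t)\,u_t(y)=\sum_{w\notin N}\kappa(\lambda\zeta-e^\zeta+1)+\sum_{w\in N}\kappa(\zeta-e^\zeta+1)\le\sum_{w\notin N}\kappa\,\psi(\lambda).
$$
Subtracting and integrating gives
$$
\gamma+S(t)\le\mathbb E[u_t(X_t)-u_t(Y_t)]\le M\,m(t). \tag{4.2}
$$

**The accumulated disagreement is bounded by the entropy spent.** Compare $\hat L_t$ with $\tilde L$. By (4.1), Lemma 4.2 and the choice of $r$,
$$
\hat L_tW\le-\tfrac12|D|+\tfrac18|D|+2C_1\sum_{w\in N}\kappa\,|\lambda-1|.
$$
For each $\theta>0$ there is $C_\theta$ such that $|\lambda-1|\le\theta+C_\theta\psi(\lambda)$ for all $\lambda>0$. Take $\theta=1/(16C_1\varphi(r))$ and use $|N|\le\varphi(r)|D|$. We obtain $\hat L_tW\le-\frac14|D|+C_2s_t$ for a constant $C_2$. Since $W\ge0$ and $W(x_0,y_0)\le C_1$,
$$
U(t):=\int_0^tm\le4C_1+4C_2S(t). \tag{4.3}
$$

**The disagreement grows subexponentially.** The modified process can be run with clocks of rate $e^{kM}$. A new disagreement can appear only in $B(w,1)$, at a ring of some $w\in N$. Thus $D_t\subset B(v,(r+1)J)$, where $J$ is the maximal length of an $(r+1)$-path starting in $B(v,r)$. By (2.1), $\mathbb P(J\ge j)\le\varphi(r)2^{-j}$ for $j\ge Ct$. With (1.1), this shows that for every $\epsilon>0$,
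$$
U(t)\le C_\epsilon e^{\epsilon t}. \tag{4.4}
$$

Now suppose that $\gamma\ge\eta$. By (4.2), $U'\ge\eta/M$. So $U(t_1)\ge4C_1+1$ at $t_1=(4C_1+1)M/\eta$. By (4.2) and (4.3),
$$
U'\ge\frac SM\ge\frac{U-4C_1}{4C_2M}.
$$
Hence $U(t)\ge e^{(t-t_1)/(4C_2M)}$ for $t_1\le t\le\tau-1$. This contradicts (4.4), with $\epsilon=1/(8C_2M)$, once $\tau$ is at least a suitable $\tau_0$. The value of $\tau_0$ does not depend on $f,x_0,y_0$ or $n$. $\square$

## 5 Forgetting implies entropy decay

Theorem 1.5 will follow from the next statement.

**Theorem 5.1.** *We have $\ell(t)\le Ce^{-ct}$ for $t\ge1$. Moreover, for every admissible $\mu$, every $f>0$ and every $t\ge0$,*
$$
\mathcal G_\mu(P_tf)\le Ce^{-ct}\,\mathcal G_{\mu P_t}(f), \tag{5.1}
$$
$$
\mathrm{Ent}_{\mu P_t}f\le\mathrm{Ent}_\mu(P_tf)+C\,\mathcal G_{\mu P_t}(f). \tag{5.2}
$$

*Proof of Theorem 1.5.* Item 4 is the bound on $\ell$, applied to functions that approach $\mathbf 1_\sigma$.

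Take $\mu=\pi$ in (5.2) and let $t\to\infty$. This gives $\mathrm{Ent}_\pi f\le C\mathcal G_\pi(f)$, and (2.5) gives the LSI. By (3.1) and (2.3),
$$
\mathcal G_\pi(f)\le C\sum_v\pi[\mathrm{Var}_v\sqrt f]\le C\sum_v\pi[\mathrm{Ent}_vf],
$$
which proves item 3.

The remaining deductions are standard [DS96, Mic97]. Let $\nu_t=\nu P_t=f_t\pi$ and $\zeta=\log(f_t(x')/f_t(x))$. Since $\pi[Lf_t]=0$,
$$
-\frac d{dt}H(\nu_t\,|\,\pi)=\sum_{x\ne x'}\nu_t(x)L(x,x')(e^\zeta-1-\zeta). \tag{5.3}
$$
As $e^\zeta-1-\zeta\ge(e^{\zeta/2}-1)^2$, this is at least $2\mathcal D(\sqrt{f_t})$. So the LSI implies the MLSI.

For item 2, the density of $(f\pi)K$ is $K^*f$, where $K^*$ is the adjoint in $L^2(\pi)$. Since $K^*(x,x)\ge b$,
$$
\mathrm{Ent}_\pi f-\mathrm{Ent}_\pi(K^*f)=\sum_x\pi(x)\,\mathrm{Ent}_{K^*(x,\cdot)}f\ge\sum_x\pi(x)\,\mathrm{Var}_{K^*(x,\cdot)}\sqrt f\ge\frac{2b}n\,\mathcal D(\sqrt f).
$$
The LSI completes the proof. $\square$

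We need two lemmas. The first says that the gradient grows at most exponentially. The second says that it contracts once $\log f$ is nearly flat.

**Lemma 5.2.** *For admissible $\mu$ and $f>0$, the function $g(s)=\mathcal G_{\mu P_{t-s}}(P_sf)$ satisfies $g'\le Cg$ on $[0,t]$.*

**Lemma 5.3.** *There are constants $T,\eta_0>0$ with the following property. Suppose that $f>0$ and $\mathrm{Lip}(\log P_tf)\le\eta\le\eta_0$ for all $t\in[0,T]$. Then $\mathrm{Lip}(\log P_Tf)\le\eta/2$, and every admissible $\mu$ satisfies*
$$
\mathcal G_\mu(P_Tf)\le\frac1{2T}\int_0^T\mathcal G_{\mu P_t}(P_{T-t}f)\,dt.
$$

*Proof of Theorem 5.1.* By Theorem 4.1, choose $\tau_0$ with $\ell(\tau_0)\le\eta_0$. Lemma 5.3 then applies to $P_sf$ for every $s\ge\tau_0$. It gives $\ell(s+T)\le\ell(s)/2$, which proves the first claim.

With $g$ as in Lemma 5.2, it also gives
$$
g(s)\le\frac1{2T}\int_{s-T}^sg\qquad(\tau_0+T\le s\le t).
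$$
Let $g^*$ be the maximum of $2^{s/T}g(s)$ on $[0,t]$. If $g^*>0$, the last inequality shows that $2^{s/T}g(s)<g^*$ for $s\ge\tau_0+T$. So the maximum is attained before time $\tau_0+T$, and Lemma 5.2 gives $g^*\le Cg(0)$. This proves (5.1).

By (2.4), (3.5) and (3.1),
$$
\mathrm{Ent}_{\mu P_t}f-\mathrm{Ent}_\mu(P_tf)\le Cg(0)\int_0^\infty(1+\ell(s))\,2^{-s/T}ds\le Cg(0).
$$
This is (5.2). $\square$

*Proof of Lemma 5.2.* Fix $v,a$. Write $F=P_sf$ and $\bar F(x)=F(x^{v,a})$. The derivative of $\mu P_{t-s}[\Phi(F,\bar F)]$ is the mean under $\mu P_{t-s}$ of
$$
\sum_w\Big(\partial_1\Phi\cdot L_wF(x)+\partial_2\Phi\cdot(L_wF)(x^{v,a})-L_w[\Phi(F,\bar F)](x)\Big),
$$
where the partial derivatives are evaluated at $(F(x),\bar F(x))$.

If $w\notin B(v,1)$, then $(L_wF)(x^{v,a})=L_w\bar F(x)$. The summand is then nonpositive, because $\Phi$ is convex.

If $w\in B(v,1)$, use $-L_w\Phi\le\Phi$ for the last term. For the first term, note that $\partial_1\Phi(\alpha,\beta)=1-\sqrt{\beta/\alpha}\le1$ and $\alpha'-\alpha=\Phi(\alpha,\alpha')+2\sqrt\alpha(\sqrt{\alpha'}-\sqrt\alpha)$. Hence
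$$
\partial_1\Phi(\alpha,\beta)\,(\alpha'-\alpha)\le2\Phi(\alpha,\alpha')+\Phi(\alpha,\beta).
$$
The second term is bounded symmetrically. All configurations that appear lie in $\Omega_v(x)$. Summing over $v,a$ and applying (3.4) proves the lemma. $\square$

*Proof of Lemma 5.3.* Let $T\ge1$ be a multiple of $T_0$ and let $\eta_0\le1/k$. We choose both at the end, and the constants $C$ in this proof depend on neither. Set
$$
j=\lceil2e\varphi(2)T\rceil,\qquad R=4j,\qquad\Theta=T\varphi(R+2),\qquad\delta=2^{-T/T_0}+\varphi(R)2^{-j}.
$$
By (1.1), $\delta\Theta\to0$ as $T\to\infty$.

**Coalescence is a local event.** Run the original coupling $\tilde L$ on $[0,T]$ from $x,y$ that differ only at $v$. Let $\Lambda=B(v,R)$. Let $\mathcal A$ be the event that $X_T=Y_T$ and no path of length $j$ lies in $\Lambda$. By contraction and (2.1), $\mathbb P(\mathcal A^c)\le\delta$.

If $\Lambda$ contains no path of length $j$, all disagreements stay in $B(v,2j)$. Moreover, every path that ends within distance one of $B(v,2j)$ then lies in $\Lambda$. Hence $\mathcal A$ is determined by the rings and marks in $\Lambda$.

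**Local entropy of the tilt.** Define
$$
Q^x=\frac{f(X_T)}{P_Tf(x)}\,\mathbb P,\qquad Q^y=\frac{f(Y_T)}{P_Tf(y)}\,\mathbb P.
$$
The density martingale of $Q^x$ is $P_{T-t}f(X_t)/P_Tf(x)$. So under $Q^x$, the intensity of a marked ring that takes $X$ from $\sigma$ to $\sigma'$ is multiplied by $\lambda_t(\sigma,\sigma')=P_{T-t}f(\sigma')/P_{T-t}f(\sigma)$. Put
$$
h_v(x)=\mathbb E_{Q^x}\int_0^T\sum_{\sigma'}L(X_t,\sigma')\,\psi\big(\lambda_t(X_t,\sigma')\big)\,dt,
$$
where the sum runs over $\sigma'\ne X_t$ that agree with $X_t$ off $B(v,R+1)$. This quantity depends only on the law of the tilted chain from $x$, and not on $y$ or the coupling.

Let $Q'$ be the law in which only the clocks outside $\Lambda$ have their intensities multiplied by $\lambda_t$. Under $Q'$ the marked clocks in $\Lambda$ keep their constant intensities, so they have their original law. The entropy formula for point processes gives $H(Q^x\,|\,Q')\le h_v(x)$. Since $Q'(\mathcal A^c)=\mathbb P(\mathcal A^c)$, (2.3) yields
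$$
\big|\sqrt{Q^x(\mathcal A^c)}-\sqrt{\mathbb P(\mathcal A^c)}\big|\le\sqrt{h_v(x)}. \tag{5.4}
$$
The same holds with $y$ in place of $x$.

We have two bounds on $h_v$. First, $\psi(e^\zeta)\le\zeta^2$ for $|\zeta|\le1$, and the moves counted have total rate at most $\varphi(R+2)$. So
$$
h_v\le k^2\Theta\eta^2. \tag{5.5}
$$
Second, each move is counted for at most $\varphi(R+1)$ vertices $v$, and $\sum_x\mu(x)P_Tf(x)Q^x(X_t=\sigma)=\mu P_t(\sigma)P_{T-t}f(\sigma)$. So
$$
\sum_{x,v}\mu(x)P_Tf(x)\,h_v(x)\le\varphi(R+1)\int_0^T\mathcal I_{\mu P_t}(P_{T-t}f)\,dt. \tag{5.6}
$$

**A two-point inequality.** Put $\varepsilon=\delta+2k^2\Theta\eta_0^2$, and suppose that $\varepsilon\le\frac14$. Write $h=h_v(x)+h_v(y)$, $\alpha=Q^x(\mathcal A^c)$ and $\alpha'=Q^y(\mathcal A^c)$. By (5.4) and (5.5), $\alpha,\alpha'\le2\varepsilon\le\frac12$, and
$$
(\alpha-\alpha')^2\le2h\,\big(2\sqrt\delta+\sqrt{2h}\big)^2\le16\,\varepsilon h.
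$$
On $\mathcal A$ we have $f(X_T)=f(Y_T)$. Therefore $P_Tf(x)(1-\alpha)=P_Tf(y)(1-\alpha')$, and
$$
\Big(\log\frac{P_Tf(y)}{P_Tf(x)}\Big)^2\le64\,\varepsilon\,\big(h_v(x)+h_v(y)\big). \tag{5.7}
$$

By (5.5) and (5.7), $\mathrm{Lip}(\log P_Tf)^2\le128k^2\varepsilon\Theta\,\eta^2$.

Next, multiply (5.7) by $\mu(x)P_Tf(x)$ and sum over adjacent $x,y$. We have $(e^{\zeta/2}-1)^2\le\zeta^2$ for $|\zeta|\le1$, and $\mu(x)P_Tf(x)\le e^{M+1}\mu(y)P_Tf(y)$. With (5.6) and (3.5), this gives
$$
\mathcal G_\mu(P_Tf)\le\frac{C\varepsilon\Theta}T\int_0^T\mathcal G_{\mu P_t}(P_{T-t}f)\,dt.
$$

Both claims follow when $\varepsilon\Theta$ is small enough. To arrange this, first take $T$ large and then take $\eta_0$ small. $\square$

## 6 A bounded cutoff window

In this section the chain is single-site. Write $\nabla_{v,a}g(x)=g(x^{v,a})-g(x)$ and $\Gamma g=\sum_{v,a}(\nabla_{v,a}g)^2$.

**Lemma 6.1.** *For all $x$ and $t\ge1$, the measure $\nu_t=P_t(x,\cdot)$ satisfies $\mathrm{Var}_{\nu_t}g\le C\,\nu_t[\Gamma g]$ for every $g$.*

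*Proof.* We first treat $t=1$. Let $\Gamma'g=\sum(\nabla_{w,a'}\nabla_{v,a}g)^2$, summed over all four indices. Positivity gives
$$
L\Gamma g-2\sum_{v,a}\nabla_{v,a}g\cdot L\nabla_{v,a}g\ge b\,\Gamma'g.
$$
The operators $L_w$ and $\nabla_{v,a}$ commute unless $w\in B(v,1)$. In that case,
$$
|\nabla_{v,a}L_wg-L_w\nabla_{v,a}g|\le\sum_{a'}\big(2|\nabla_{w,a'}g|+|\nabla_{v,a}\nabla_{w,a'}g|+|\nabla_{w,a'}\nabla_{v,a}g|\big).
$$
Young's inequality absorbs the second differences into $b\Gamma'g$. Thus
$$
L\Gamma g-2\sum_{v,a}\nabla_{v,a}g\cdot\nabla_{v,a}Lg\ge-C\,\Gamma g.
$$
Differentiating $e^{Cs}P_s\Gamma(P_{t-s}g)$ in $s$ now gives $\Gamma(P_tg)\le e^{Ct}P_t\Gamma g$. Hence
$$
\mathrm{Var}_{\nu_1}g\le\int_0^1P_s\Gamma(P_{1-s}g)(x)\,ds\le C\,\nu_1[\Gamma g].
$$

For $t>1$, apply (5.2) and (5.1) over time $t-1$, with $\mu=\nu_1$ and $f=1+\epsilon g$, and let $\epsilon\to0$. Together with the case $t=1$, this gives
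$$
\mathrm{Var}_{\nu_t}g\le\mathrm{Var}_{\nu_1}(P_{t-1}g)+C\nu_t[\Gamma g]\le C\nu_1[\Gamma P_{t-1}g]+C\nu_t[\Gamma g]\le C\nu_t[\Gamma g].\qquad\square
$$

*Proof of Theorem 1.6.* For $t\ge1$, let $g_t=\log(\nu_t/\pi)$ and $H(t)=\nu_t[g_t]$. By (3.1), $\mathrm{Lip}(g_t)\le2M$. So (5.3) and Lemma 6.1 give
$$
-H'(t)\ge c\,\nu_t[\Gamma g_t]\ge c\,\mathrm{Var}_{\nu_t}g_t.
$$

Let $t_*=\max\{1,t_x(1-\epsilon)\}$. For $t\ge t_*$ we have $\nu_t[\min(1,e^{-g_t})]\ge\epsilon$, and so $\nu_t(g_t\le\log(2/\epsilon))\ge\epsilon/2$. Put $\chi=(H-\log(2/\epsilon))_+$. Then $\mathrm{Var}_{\nu_t}g_t\ge\epsilon \chi^2/2$, so $\chi'\le-c\epsilon \chi^2$ as long as $\chi>0$. It follows that $H(t_*+1)\le C/\epsilon$.

By the MLSI, $H\le2\epsilon^2$ after a further time $C\log(1/\epsilon)$. Pinsker's inequality completes the proof. $\square$

## 7 Establishing contraction

Under (1.1), it is enough to couple one site at a time.

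**Lemma 7.1.** *Suppose that a local coupling satisfies $\mathbb P_{x,y}(X_t(z)\ne Y_t(z))\le p$ for all $x,y,z$. Let $j=\lceil2e\varphi(2)t\rceil$. Then*
$$
\mathbb E_{x,y}\,d_H(X_t,Y_t)\le\Big(\varphi(2j)\,p+k\sum_{i>2j}\varphi(i)2^{-i/2}\Big)d_H(x,y).
$$

*Proof.* At most $\varphi(i)|D_0|$ sites lie within distance $i$ of $D_0$. Use the bound $p$ for sites within distance $2j$. A site at distance $i>2j$ can disagree only if a path of length at least $i/2$ ends within distance one of it. By (2.1), this has probability at most $k2^{-i/2}$. $\square$

### 7.1 Application: attractive systems

*Proof of Theorem 1.1.* Join sites that lie within the range of the dynamics, so that $\varphi$ is a polynomial. Update all initial states with the same clocks and the same quantiles. This gives a monotone local coupling.

Let $p_N(t)$ be the probability that the maximal and minimal copies on the torus disagree at the origin at time $t$. Define $p_\infty(t)$ in the same way on $\mathbb Z^d$. These functions are nonincreasing, and they bound the disagreement probability for any two initial states. They are also within a factor $q$ of the difference between the extremal expected spins.

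Let $j$ be as in Lemma 7.1. Unless a path of length $j$ ends within distance one of the origin, the spin there is determined inside $B(0,2j)$. Hence
$$
|p_N(t)-p_\infty(t)|\le k2^{-j}\qquad\text{whenever }N\ge Cj. \tag{7.1}
$$

Suppose that $p_\infty$ decays faster than every power of $t$. Then (7.1) and Lemma 7.1 give (b), with $T_0$ equal to any sufficiently large $t$. In particular, (a) implies (b).

Conversely, (b) and translation invariance give $p_N(t)\le2^{-\lfloor t/T_0\rfloor}$. With (7.1), this gives (a).

Theorem 1.5 shows that (b) implies (c), and (5.3) shows that (c) implies (d). By (3.1), $H(\delta_x\,|\,\pi)\le CN^d$. So Pinsker's inequality shows that (d) implies (e).

Finally, (e) gives $p_N(t)\le q\,2^{-\lfloor t/(C\log N)\rfloor}$. Taking $N$ proportional to $t$ in (7.1), we get $p_\infty(t)\le Ce^{-ct/\log t}$ for large $t$. This decays faster than every power, so (b) holds. $\square$

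### 7.2 Application: Dobrushin's condition, contact and exclusion processes

*Proof of Theorem 1.2.* By Theorem 1.5, it suffices to find a contractive local coupling in each case. In items 2 and 3, we first divide all rates by a constant to obtain a $b$-positive local chain.

1. Couple each update maximally, and let $p_z(t)$ be the disagreement probability at $z$. Then $p_z'\le-p_z+\sum_vR(v,z)p_v$. The row condition gives $\sum_zp_z(t)\le e^{-\epsilon t}d_H(x,y)$. The column condition gives $\max_zp_z(t)\le e^{-\epsilon t}$, and Lemma 7.1 applies.

2. Use the same infection arrows, recoveries and spontaneous infections in both copies. Build the dual process from $(z,t)$ using only arrows and recoveries. The copies can disagree at $(z,t)$ only if the dual survives to time zero and meets no spontaneous infection. A surviving dual has total length at least $t$, so in the original time scale this has probability at most $e^{-ht}$. Lemma 7.1 applies.

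3. Use the same clocks in both copies. A jump attempt replaces two occupation variables by their minimum and maximum, which never increases $d_H$. A creation or removal at $z$ erases a disagreement there. So in the original time scale, $\mathbb E\,d_H(X_t,Y_t)\le e^{-2ht}d_H(x,y)$. $\square$

## 8 Contraction without entropy decay on graphs of exponential growth

We construct a layered network in which each spin has little influence, while collective fluctuations are amplified from one layer to the next.

*Proof of Theorem 1.7.* Let $a=256$ and $m=a^2/4=2^{14}$, and let the spins be $\pm1$. For $h\ge1$, take disjoint layers
$$
V_i=[a]^i\times[m]^{h-i},\qquad 0\le i\le h.
$$
For $i\ge1$, the *inputs* of $w\in V_i$ are the $m$ sites of $V_{i-1}$ obtained by replacing the $i$-th coordinate of $w$ with an element of $[m]$. Join each site to its inputs. The maximum degree is at most $m+a$, and $n\le2m^h$.

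A site in $V_0$ is updated to a uniform spin. Any other site $w$ is updated to a spin with mean $F(S_w)$, where $S_w$ is the sum of its inputs and
$$
F(s)=\max\Big\{-\frac12,\ \min\Big\{\frac12,\ \frac s{2a}\Big\}\Big\}.
$$
The chain is $\frac14$-positive. Each site influences at most $a$ others, each by at most $1/(2a)$ in total variation. So the row sums of $R$ are at most $\frac12$, and the maximal coupling contracts at rate $\frac12$.

Under $\pi$, every spin is uniform by symmetry. Count a site among its own ancestors. Distinct inputs of a site have disjoint sets of ancestors, and each of these sets evolves autonomously. The configurations on these sets are therefore independent under $\pi$.

Let $S$ be a sum of $m-1$ independent uniform signs, and put $\rho=\mathbb EF(1+S)$. Since $F$ is odd and nondecreasing, Chebyshev's inequality gives
$$
\rho=\tfrac12\,\mathbb E[F(S+1)-F(S-1)]\ge\frac{\mathbb P(|S|<a)}{2a}\ge\frac3{8a}.
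$$

Suppose that $u\in V_0$ is an ancestor of $w\notin V_0$. Exactly one input $w'$ of $w$ has $u$ as an ancestor. The identity $\pi[L(\sigma_w\sigma_u)]=0$ and the independence above give
$$
2\,\pi[\sigma_w\sigma_u]=\pi[F(S_w)\sigma_u]=\rho\,\pi[\sigma_{w'}\sigma_u].
$$
Hence $\pi[\sigma_w\sigma_u]=(\rho/2)^h$ for all $w\in V_h$ and $u\in V_0$.

Let $g_i=\sum_{w\in V_i}\sigma_w$. Then $\mathrm{Var}_\pi g_0=m^h$ and $\mathrm{Cov}_\pi(g_h,g_0)=(am\rho/2)^h$. By Cauchy–Schwarz,
$$
\mathrm{Var}_\pi g_h\ge a^h\Big(\frac{am\rho^2}4\Big)^h\ge a^h\Big(\frac{9a}{1024}\Big)^h\ge a^h2^h.
$$
On the other hand, $\mathcal D(g_h)\le2a^h$. Test the LSI and the MLSI with the density $1+\epsilon g_h$, and let $\epsilon\to0$. Both constants are at most
$$
\frac{2\,\mathcal D(g_h)}{\mathrm{Var}_\pi g_h}\le4\cdot2^{-h}\le5n^{-1/14}.\qquad\square
$$
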